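\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\FedVeto}{\texttt{FedVeto}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}

\title{The Threshold for Third-Party Privacy Amplification\\ in Differentially Private Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A federated method must protect its records from the server and from third parties who see the result. When $m$ clients add Gaussian noise to gradients that are then averaged, a privacy budget $\mu$ towards the server becomes $\mu/\sqrt m$ towards third parties. We ask whether this gain is available for every statistical task, and show that the answer changes at $n\mu^2\asymp1$, where $n$ is the number of records per client. Below the threshold we give a general method, \FedVeto. It takes any protocol whose budget is accounted for by composition, with arbitrary messages and reuse of data, and reproduces the law of its whole transcript with third-party budget $\mu/\sqrt m$, up to logarithms. If $n\mu^2\to0$ and there are $m^{o(1)}$ rounds, the number of clients and the server budget grow by a factor $m^{o(1)}$. Above the threshold we exhibit a convex M-estimation problem on which the gain is at most a constant. This holds for fully interactive protocols with polynomially more clients and a polynomially larger server budget, although a curator holding the pooled data can gain a factor of order $m$.
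\end{abstract}

\section{Introduction}

In federated learning (FL), clients fit a common model by exchanging messages with a server while their records stay in place \cite{mcmahan}. The messages can reveal individual records, so they are randomized to satisfy differential privacy (DP). Two observers matter. The honest but curious server sees every message. A third party sees only what the server publishes. A published model may circulate widely and indefinitely, so one would like the second guarantee to be much stronger than the first.

For noisy gradient averaging it is. Auddy, Peng and Paul \cite{app} study federated M-estimation under $\mu$-Gaussian differential privacy (GDP) towards the server. They show that \texttt{FedSGD} with $m$ clients is also $\mu/\sqrt m$-GDP towards a third party, and they state the same guarantee for \texttt{FedHybrid} and \texttt{FedAvg}. A similar factor appears in \cite{noble}. These arguments rest on one observation: in a sum, the noise of all clients hides the record of each one.

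Many private procedures do not produce sums. A client may select a model, report a set of variables, or draw from a posterior. It is then unclear whether the randomness of the other clients is of any use. Hiding the identity of the sender need not help, because an observer who knows the sender's other $n-1$ records may recognize its message. We therefore ask the following question.
\begin{quote}
If a task can be solved with budget $\mu$ towards the server, can it be solved, still in the federated model, with budget about $\mu/\sqrt m$ towards third parties?
\end{quote}

We answer it with two results. The first is a method, \FedVeto, that gives the $\sqrt m$ gain when $n\mu^2$ is small (Theorem~\ref{th:upper}). It needs no statistical model and no additive structure. Each message of the original protocol is proposed by one member of a small random committee, and the other members may veto it if it is too unlikely under their own data. On i.i.d.\ data the vetoes barely change the law of the message. On arbitrary data they ensure that a published message could have come from someone else.

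The second result is that the gain can disappear completely once $n\mu^2$ exceeds a constant (Theorem~\ref{th:lower} and Corollary~\ref{cor:threshold}). The hard problem is to minimize a linear loss over the simplex. We show that a federated protocol can succeed only by publishing a solution that overfits the data of one particular client, and that third-party privacy forbids this. The bound covers all federated protocols, including ones designed for this problem. The table summarizes the picture, ignoring factors $m^{o(1)}$.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Regime & Third-party budget available for all tasks & Source\\ \hline
$n\mu\lesssim1$ & $\mu/\sqrt m$ & shuffling \cite{erlingsson,fmt,lowy}\\
$n\mu^2\to0$ & $\mu/\sqrt m$ & Theorem~\ref{th:upper}\\
$n\mu^2\ge C$ & no better than $\mu$ & Corollary~\ref{cor:threshold}\\ \hline
\end{tabular}
\end{center}

The closest general results concern amplification by shuffling \cite{erlingsson,fmt}. They require each client's whole input to be protected. Deriving this from a record-level guarantee multiplies the budget by $n$. Lowy and Razaviyayn \cite{lowy} extend shuffling to clients with several records, under a per-round budget of order $1/n$. We move the range of validity from $n\approx1/\mu$ to $n\approx1/\mu^2$ and prove that no method can move it further. Existing lower bounds for private FL \cite{ccv,app,caili} and for locally private selection \cite{ullman} measure the cost of the budget towards the server. Ours concerns the third-party budget, and it holds when the server budget is very large.

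Several ingredients have precedents. Private mechanisms have nearly the same output law on two independent samples. This is the perfect generalization of \cite{cummings}, established for approximate DP in \cite{ghazi} and related to the max-information bounds of \cite{rogers}. It is used in \cite{ghazi} to obtain user-level privacy with a trusted curator. Releasing an output only if other data could have produced it appears in \cite{bindschaedler}, and \cite{tsfadia} filters inputs in a similar spirit. Both also need a curator. Replacing a returning client by a fresh one through rejection sampling is due to \cite{joseph}, for one record per client. Our analysis of the random seating is in the style of random allocation \cite{fs}. The lower bound combines the hide-and-seek and Hellinger arguments of \cite{shamir,baryossef,braverman} with the principle that privacy prevents overfitting \cite{dwork,bassily}. We prove the versions that we need.

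\section{Background and notations}

Each client holds a dataset in $\mathcal X^n$. Two datasets are \emph{neighbors} if they differ in one record. Clients have independent private randomness and communicate only with the server, for finitely many rounds. The server's \emph{view} $\mathcal V$ consists of its own randomness and all messages. The \emph{output} is a function of $\mathcal V$, and it is all that a third party sees. All spaces are standard Borel.

We write $c,C$ for positive absolute constants that may change between occurrences, $\Phi$ for the standard normal distribution function, and $\clip_I$ for the projection onto an interval $I$.

\subsection{Differential Privacy}

Following \cite{dong}, we call $(Q,Q')$ a \emph{$\mu$-GDP pair} if $Q(E)\le\Phi(\Phi^{-1}(Q'(E))+\mu)$ for all events $E$, and likewise with $Q$ and $Q'$ exchanged. A mechanism is $\mu$-GDP if its laws on any two neighbors form such a pair. We use three standard facts. Mixtures of $\mu$-GDP pairs with common weights are $\mu$-GDP pairs. Every such pair is a post-processing of $(N(0,1),N(\mu,1))$. Squared budgets add under adaptive composition.

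\begin{definition}[Two observers]
A protocol is \emph{$\mu$-fed-GDP} if the view $\mathcal V$ is $\mu$-GDP with respect to changing any one record. It is \emph{$(\nu,\delta)$-DP towards a third party} if the laws $Q,Q'$ of its output before and after any such change satisfy $Q(E)\le e^\nu Q'(E)+\delta$ for all $E$.
\end{definition}

Privacy is required for all datasets. Accuracy is measured on i.i.d.\ data, as in \cite{app}.

\begin{definition}[Simulation]
A protocol $\Pi'$ \emph{simulates $\Pi$ within $\delta$} if, for every distribution $P$ on $\mathcal X$, their output laws are within total variation distance $\delta$ when all records are i.i.d.\ from $P$.
\end{definition}

A simulation thus preserves every error probability and every coverage probability up to $\delta$.

\subsection{Assumptions}

The upper bound makes one assumption on the protocol $\Pi$ that is to be simulated. The lower bound does not use it.

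\begin{assumption}[Composed protocol]\label{ass}
There are $m$ clients, who each send $R$ messages according to a fixed schedule. For every value of the server's randomness and of the earlier messages, the $r$th message of client $v$ is a $\mu_{v,r}$-GDP mechanism of its dataset. The numbers $\mu_{v,r}$ are fixed and satisfy $\sum_r\mu_{v,r}^2\le\mu^2$.
\end{assumption}

This is how budgets are accounted for in \cite{app}. A message may involve any amount of local computation, and the same records may be used for every message. Sequential protocols in which each client speaks once have $R=1$.

Given the history, the laws of a message on different datasets are mutually absolutely continuous. We fix jointly measurable densities for them with values in $(0,\infty)$. We write these as $q_r(t\mid x)$, suppressing the client $v$ and the history.

\section{Proposed Method and Theoretical Results}

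\subsection{The \FedVeto\ Algorithm}

We regard the $m$ clients of $\Pi$ as \emph{virtual}, and let $M$ real clients produce their messages. Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$, and set
\[
\gamma=n\mu^2,\qquad L=C_0\log\frac{2mR}{\mu\delta},\qquad s=1+60L\gamma^{1/4},
\]
\[
k=\lceil2L\rceil,\qquad J=\lceil12Le^{2s}\rceil,\qquad T=mRJ,\qquad M_0=2kT.
\]
Here $s$ is a tolerance for log-likelihoods, $k$ is the size of a committee, and $J$ is the number of attempts for each message. Let $\kappa$ be the centered Laplace density with scale $s/(4L)$, and let
\[
\psi(u)=(1-1/k)\,2^{\clip_{[-1,0]}(u+s)}.
\]

For each virtual client, the server stores the messages $t_1,t_2,\dots$ produced so far, together with real numbers $a_1,a_2,\dots$ that estimate their cumulative log-likelihood. From these, a real client with data $x$ can compute
\begin{equation}\label{eq:lambda}
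\lambda_r(x)=\clip_{[a_r-s,\,a_r+s]}\bigl(\lambda_{r-1}(x)+\log q_r(t_r\mid x)\bigr),\qquad \lambda_0=a_0=0.
\end{equation}
For the $r$th message, and for $z=(t,a)$, define
\begin{equation}\label{eq:f}
g(x)=\tfrac12e^{\lambda_{r-1}(x)-a_{r-1}-s},\qquad
f(z\mid x)=g(x)\,q_r(t\mid x)\,\kappa\bigl(a-\lambda_{r-1}(x)-\log q_r(t\mid x)\bigr).
\end{equation}
The density $f(\cdot\mid x)$ has total mass $g(x)\le1/2$. The weight $g$ lets a fresh client stand in for one who has already spoken.

\begin{algo}[\FedVeto]\label{alg}\ \\
\textbf{Input:} a protocol $\Pi$ and $M\ge M_0$ clients with $n$ records each.\\
\textbf{Seating:} The server draws the server randomness of $\Pi$. It fills $T$ committees of $k$ seats with distinct clients, uniformly at random.\\
\textbf{For each message of $\Pi$,} the server sends the stored history to $J$ unused committees. Each of them makes the following \emph{call}.
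\begin{enumerate}
\item The server picks a uniformly random member as speaker. Let $x$ be its dataset.
\item With probability $1-g(x)$ the speaker declines, and the call returns $\bot$. Otherwise the speaker draws $z$ from $f(\cdot\mid x)/g(x)$ and sends $z$ and $\ell=\log f(z\mid x)+\zeta$, where $\zeta\sim\kappa$.
\item The server forwards $(z,\ell)$ to the other members. A member with data $y$ approves with probability $\psi(\log f(z\mid y)-\ell)$.
\item The call returns $z$ if they all approve, and $\bot$ otherwise.
\end{enumerate}
The server stores the first result other than $\bot$ as $(t_r,a_r)$. If there is none, it aborts.\\
\textbf{Return:} the output of $\Pi$ on the stored messages, or $\bot$ after an abort.
\end{algo}

A member with low likelihood only halves the chance of acceptance. So no single member has much influence, while a proposal that nobody else supports survives with probability about $2^{-k}$. The next lemma turns this into a privacy guarantee.

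\begin{lemma}[Privacy guarantee for \FedVeto]\label{lem:privacy}
Suppose that Assumption~\ref{ass} holds and $n\mu^2\le c$. Then
\begin{enumerate}
\item[(i)] \FedVeto\ is $CL^{5/2}\sqrt R\,\mu$-fed-GDP;
\item[(ii)] it is $(\nu,\delta)$-DP towards a third party, even if the whole simulated transcript is published, with
\[
\nu=CL^{5/2}\,\frac{\mu}{\sqrt m}\cdot\frac{M_0}{M}.
\]
\end{enumerate}
\end{lemma}

\begin{theorem}[Amplification for every composed protocol]\label{th:upper}
Suppose that Assumption~\ref{ass} holds and $n\mu^2\le c$. Then \FedVeto\ simulates $\Pi$ within $\delta$, even if the output of $\Pi$ is its whole transcript. In particular, with
\[
M_0\le CmRL^2\exp\bigl(120L(n\mu^2)^{1/4}\bigr)
\]
clients, $\Pi$ has a simulation that is $CL^{5/2}\sqrt R\,\mu$-fed-GDP and $(CL^{5/2}\mu/\sqrt m,\delta)$-DP towards a third party.
\end{theorem}

When $n\mu^2\le L^{-4}$ the exponential factor is a constant. The third-party budget depends on $R$ only through $L$.

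\begin{remark}[Optimality of the gain]
Let the records be Bernoulli$(1/2\pm b)$ with $b=C/(n\mu\sqrt m)\le1/2$, and let $n\mu^2\le1$. Averaging the $m$ local means, each with $\mu$-GDP Gaussian noise, finds the sign with probability $0.9$. The two output laws of a simulation with $\delta\le0.1$ are then at distance at least $1/2$. Its two inputs can be coupled to differ in $2bnM$ records on average, and each change moves the output law by at most $\nu+\delta$. Hence $\nu+\delta\ge c\mu\sqrt m/M$. For bounded $R$, small $\delta$ and $n\mu^2\le L^{-4}$, Lemma~\ref{lem:privacy}(ii) is therefore optimal up to powers of $L$.
\end{remark}

\begin{remark}[Communication cost]
Calls that belong to the same round of $\Pi$ can run in parallel, so \FedVeto\ takes twice as many rounds as $\Pi$. Each real client speaks at most once. It sends either one bit, or one message of $\Pi$ and two real numbers.
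\end{remark}

\subsection{Lower bound}

Define the \emph{information cost} $B$ of a protocol as the supremum over $P$ of the mutual information between $\mathcal V$ and the records, when these are i.i.d.\ from $P$. A $\mu'$-fed-GDP protocol with $M$ clients satisfies
\begin{equation}\label{eq:info}
B\le Mn\mu'^2/2,
\end{equation}
whatever the number of rounds and the length of the messages. Indeed, independent records $X_j$ satisfy $I(X;\mathcal V)\le\sum_jI(X_j;\mathcal V\mid X_{-j})$, and a $\mu'$-GDP pair has Kullback--Leibler divergence at most $\mu'^2/2$.

The hard problem is as follows. Fix $\eps\in(0,1]$ and a dimension $d\ge e^{n\eps^2}$, and put
\[
\alpha=\eps/1000,\qquad p=e^{-n\alpha\eps/8}.
\]
For $G\subset[d]$, let $P_G$ be the product distribution on $\{0,1\}^d$ whose coordinates have mean $1/2+\alpha$ in $G$ and $1/2$ outside $G$. Let $\mathcal P=\{P_G:|G|\ge pd/2\}$. We minimize the expectation of $\rho(x,\theta)=-x^\top\theta$ over the probability simplex. The excess risk of an estimator is
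\[
\mathcal R(\hat\theta,P_G)=\alpha\,\EE\sum_{l\notin G}\hat\theta_l\ \in[0,\alpha].
\]

\begin{theorem}[No amplification]\label{th:lower}
Suppose that $n\eps^2\ge C$.
\begin{enumerate}
\item[(i)] Let $N\ge\max\{n\eps,(n\eps)^2/\log d\}$; every $N\ge n$ qualifies. A party holding $N$ records has an $(n\eps/N,0)$-DP estimator with $\sup_{\mathcal P}\mathcal R\le\alpha/100$.
\item[(ii)] Consider any federated protocol with $M$ clients of $n$ records each and information cost $B$. If it is $(\eps/1000,\delta)$-DP towards a third party, then
\[
\sup_{\mathcal P}\mathcal R\ \ge\ \alpha\Bigl(1-CM\bigl\{(1+B)e^{-cn\eps^2}+\delta/\eps\bigr\}\Bigr).
\]
\end{enumerate}
\end{theorem}

Thus one client alone solves the problem with budget $\eps$, and a curator holding all $Mn$ records solves it with budget $\eps/M$. The federation cannot reach $\eps/1000$ unless $M$ or $B$ is exponential in $n\eps^2$, or $\delta$ is of order $\eps/M$. The last exception is necessary, since handing the task to a random client is $(0,\eps/M)$-DP. Part (ii) also applies to a fully trusted server, if the clients send at most $B$ bits in total.

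\subsection{The threshold}

\begin{corollary}\label{cor:threshold}
Fix $A\ge1$. Let $m\to\infty$ with $m^{-A}\le\mu\le(\log m)^{-1/2}$ and $\delta=m^{-3A}$.
\begin{enumerate}
\item[(i)] Suppose that $n\mu^2\to0$ and $R=m^{o(1)}$. Every protocol satisfying Assumption~\ref{ass} can be simulated within $\delta$ by one that has $m^{1+o(1)}$ clients, is $m^{o(1)}\mu$-fed-GDP, and is $(m^{-1/2+o(1)}\mu,\delta)$-DP towards a third party.
\item[(ii)] Suppose that $n\mu^2\ge C_A$. There is a one-round protocol satisfying Assumption~\ref{ass} with the following property for large $m$. If a simulation within $1/2$ has at most $m^A$ clients and is $m^A\mu$-fed-GDP, then its output is neither $(c\mu\sqrt{\log m},\delta)$-DP nor $c_A\mu$-GDP.
\end{enumerate}
Here all clients hold $n$ records, and $c_A,C_A>0$ depend only on $A$.
\end{corollary}

The protocol in (ii) is already $\mu$-GDP towards everyone, so only a constant factor can be gained.

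\begin{remark}[The local sample size needed above the threshold]
Let $\Pi$ have one $(\eps,0)$-DP message per client, with $\eps\le1$, and give each simulating client $n'\ge n$ records. Running the mechanism on a random subsample of size $n$ preserves its law and has budget at most $2\eps'$, where $\eps'=\eps n/n'$. By Lemma~\ref{lem:tails}(b) this is $C\eps'$-GDP. Theorem~\ref{th:upper} then gives a further $\sqrt m$ gain, with logarithmic overhead, once $n'\ge CL^4n^2\eps^2$.

Conversely, apply Theorem~\ref{th:lower} to $(n',\eps')$ with $N=n$ and $d=\lceil e^{n\eps^2}\rceil$. If $n'\le c_An^2\eps^2/\log m$, then for $M,B\le m^A$ and $\delta\ll\eps'/M$ the third-party budget cannot fall below $\eps'/1000$. Up to logarithms, $n^2\eps^2$ is therefore the local sample size at which clients start to protect one another on every task.
\end{remark}

\section{Conclusion}

The $\sqrt m$ gain in third-party privacy is a general feature of federated learning when $n\mu^2$ is small. When $n\mu^2$ is large it depends on the structure of the problem, and it can fail even for a linear loss.

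We have located the threshold up to constants, and have not determined the exact gain for intermediate values of $n\mu^2$. The upper bound assumes composed protocols and equal sample sizes, uses a number of clients proportional to $R$, and requires clients to evaluate message densities. Whether these restrictions can be removed is open.

\appendix
\section{Proofs of Lemmas and Theorems}

\subsection{Additional lemmas}

\begin{lemma}\label{lem:tails}
Let $Q,Q'$ be mutually absolutely continuous, and let $Z=\log(dQ/dQ')$.
\begin{enumerate}
\item[(a)] If they form a $\mu$-GDP pair with $\mu\le1$, then $\PP(|Z|>2\mu u)\le3e^{-u^2}$ for all $u\ge0$, under both laws.
\item[(b)] If $\PP(|Z|>\sigma u)\le Ke^{-u^2}$ for all $u\ge0$ under both laws, with $K\ge1$, then they form a $C\sigma\sqrt{\log(eK)}$-GDP pair.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Data processing from the Gaussian pair gives $\EE_Qe^{\beta Z}\le e^{\beta(\beta+1)\mu^2/2}$ for $\beta>0$. Hence $Q(Z>\mu^2/2+\mu w)\le e^{-w^2/2}$, and the same holds for $-Z$ under $Q'$. Also $Q(Z<-y)\le Q'(Z<-y)$ for $y\ge0$. Taking $w=3u/2$ proves the claim under $Q$ for $u\ge1$, and it is trivial for $u<1$. The case of $Q'$ is symmetric.

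(b) Let $E$ be an event with $b=Q(E)\ge b'=Q'(E)>0$. By Jensen's inequality,
\[
\log\frac b{b'}\le\EE_Q[Z\mid E]\le\sigma\int_0^\infty\min\{1,Ke^{-u^2}/b\}\,du\le2\sigma\sqrt{\log(eK)\log(e/b)}.
\]
The derivative of $\log\Phi$ is decreasing, and at $y\le0$ it is at least $c\sqrt{\log(e/\Phi(y))}$. So the part of $[\Phi^{-1}(b'),\Phi^{-1}(b)]$ below zero has length at most $C\sigma\sqrt{\log(eK)}$. The same argument for $E^c$, with $Q$ and $Q'$ exchanged, bounds the part above zero.
\end{proof}

\begin{lemma}\label{lem:azuma}
Let $\Delta_1,\dots,\Delta_T$ be martingale differences with $\EE(|\Delta_j|-K)_+\le\eta$. For $\Lambda>0$,
\[
\EE\Bigl(\Bigl|\sum_j\Delta_j\Bigr|-K\sqrt{2T\Lambda}\Bigr)_+\le3K\sqrt T\,e^{-\Lambda}+2T\eta .
\]
\end{lemma}

\begin{proof}
Clip each $\Delta_j$ to $[-K,K]$ and subtract the conditional mean of the result. This changes the sum by at most $2T\eta$ in $L^1$. By the Azuma--Hoeffding inequality, the new sum exceeds $u$ in absolute value with probability at most $2e^{-u^2/(2TK^2)}$. Integrate this bound.
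\end{proof}

\begin{lemma}\label{lem:typical}
Let $q(t\mid x)>0$ be the densities of a $\mu$-GDP mechanism on $\mathcal X^n$, with $\gamma=n\mu^2\le140^{-2}$. Let $X\sim P^n$, $\bar q(t)=\EE q(t\mid X)$ and $L\ge\max\{1,\log(1/\mu)\}$. Put $s_0=140L\sqrt\gamma$. Then
\[
\PP\bigl(|\log q(t\mid X)-\log\bar q(t)|>s_0\bigr)\le e^{-L},
\]
both when $t\sim q(\cdot\mid X)$ and when $t\sim\bar q$ is independent of $X$.
\end{lemma}

\begin{proof}
We work under the independent law. Let $w=q(t\mid X)/\bar q(t)$, which is the density of the other law. Put $w_j=\EE[w\mid t,X_1,\dots,X_j]$, so that $w_0=1$ and $w_n=w$. Let $\Lambda=10L$, $e_0=2\mu\sqrt\Lambda$ and $E_j=\{|\log(w_j/w_{j-1})|>e_0\}$. Given $X_1,\dots,X_j$, the densities $w_j\bar q$ and $w_{j-1}\bar q$ form a mixture of $\mu$-GDP pairs. Lemma~\ref{lem:tails}(a) therefore gives
\begin{equation}\label{eq:jump}
\EE[(w_{j-1}+w_j)\one_{E_j}]\le6e^{-\Lambda}.
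\end{equation}
Let $\tau$ be the first $j$ for which $E_j$ occurs or $|\log w_j|>s_0$. The sum of the two probabilities in the lemma is at most $\EE[(1+w_\tau)\one\{\tau\le n\}]$. On $\{\tau\ge j\}$ we have $w_{j-1}\ge e^{-s_0}$. So by \eqref{eq:jump}, the stops at which $E_\tau$ occurs contribute at most $6ne^{s_0-\Lambda}$.

At any other stop, $s_0<|\log w_\tau|\le ne_0$. This is impossible if $e_0>1$, since then $ne_0\le ne_0^2=4\Lambda\gamma\le s_0$. Suppose that $e_0\le1$, and let $\Delta_j=(w_j/w_{j-1}-1)\one\{\tau\ge j\}$. These are martingale differences, and \eqref{eq:jump} gives $\EE(|\Delta_j|-2e_0)_+\le6e^{s_0-\Lambda}$. Since $|e^y-1-y|\le y^2$ for $|y|\le1$, such a stop forces
\[
\Bigl|\sum_j\Delta_j\Bigr|>s_0-ne_0^2\ge10\Lambda\sqrt\gamma .
\]
We have $2e_0\sqrt{2n\Lambda}\le6\Lambda\sqrt\gamma$. By Lemma~\ref{lem:azuma} and Markov's inequality, this event has probability at most $6\mu^{-2}e^{s_0-\Lambda}$. At such a stop $w_\tau\le e^{s_0+1}$. As $s_0\le L$ and $n\le\mu^{-2}\le e^{2L}$, the total is at most $40\mu^{-2}e^{2s_0-\Lambda}\le e^{-L}$.
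\end{proof}

In the analysis of \FedVeto\ we take $C_0$ large and $c$ small, so that $s\le L/10$. For $\zeta\sim\kappa$ we then have
\begin{equation}\label{eq:laplace}
\EE e^{-\zeta}\le4/3,\qquad\PP(|\zeta|>s/4)=e^{-L}.
\end{equation}
Moreover, by \eqref{eq:f},
\begin{equation}\label{eq:lip}
\log f(z\mid x)\text{ is a $(5L/s)$-Lipschitz function of }\lambda_{r-1}(x)+\log q_r(t\mid x).
\end{equation}
Fix neighbors $x,x'$. For the $r$th message of a virtual client, put
\[
\Gamma=|\lambda_{r-1}(x)-\lambda_{r-1}(x')|,\qquad D_r(t)=|\log q_r(t\mid x)-\log q_r(t\mid x')|,\qquad\sigma=2\sqrt R\,\mu.
\]
The earlier messages were generated from other datasets, so $D_r$ need not be small at them. The next lemma shows that the clipping in \eqref{eq:lambda} controls $\Gamma$ nevertheless.

\begin{lemma}\label{lem:gamma}
For every seating and all datasets in the seats, $\PP(\Gamma>\sigma u)\le e^{L-u^2}$ for all $u\ge0$.
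\end{lemma}

\begin{proof}
For a proposal $(t,a)$ for the $j$th message of the same virtual client $v$, let $\chi$ be the indicator of
\[
\max\{\log q_j(t\mid x),\log q_j(t\mid x')\}\ge a-a_{j-1}-2s.
\]
If the stored proposal has $\chi=0$, then $\lambda_j(x)=\lambda_j(x')=a_j-s$. Since clipping is a contraction, $\Gamma$ is at most the sum of $\chi D_j(t_j)$ over the stored proposals with $j<r$.

A speaker with data $y$ who does not decline draws $t\sim q_j(\cdot\mid y)$ and sets $a=\lambda_{j-1}(y)+\log q_j(t\mid y)+\xi$, with an independent $\xi\sim\kappa$. Since $\lambda_{j-1}(y)\ge a_{j-1}-s$,
\[
\chi\le e^{3s-\xi}\,\frac{q_j(t\mid x)+q_j(t\mid x')}{q_j(t\mid y)}.
\]
By \eqref{eq:laplace} and Lemma~\ref{lem:tails}(a), $\PP(\chi D_j(t)>2\mu_{v,j}u)\le8e^{3s-u^2}$. Take a union bound over at most $RJ$ proposals, and use $\sum_j\mu_{v,j}\le\sqrt R\,\mu$ and $8RJe^{3s}\le e^L$.
\end{proof}

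The last lemma is the key property of a committee. It bounds the effect of one record by a small multiple of the law obtained when the record's owner is absent. Write $\omega=(1-1/k)^{k-1}\ge1/3$.

\begin{lemma}\label{lem:committee}
Fix a history with $\Gamma\le\sigma\sqrt{2L}$, and fix the datasets in all seats of a committee but one. Let $W^x,W^{x'},W^0$ be the densities of the result of the call, including the atom at $\bot$, when the remaining seat holds $x$, $x'$ and an arbitrary dataset respectively. With $K_0=850e^sL^2\sigma\sqrt{2L}$,
\[
\int\bigl(|W^x-W^{x'}|-K_0W^0\bigr)_+\le6e^{-L}.
\]
\end{lemma}

\begin{proof}
Call the remaining seat $1$. Fix $z\ne\bot$, and let $f_j$ be the value of $f(z\mid\cdot)$ in seat $j$, with $f_1=f(z\mid x)$ and $f_1'=f(z\mid x')$. Then
\begin{equation}\label{eq:W}
W^x(z)=\frac1k\sum_{i=1}^kf_i\int\kappa(\ell-\log f_i)\prod_{j\ne i}\psi(\log f_j-\ell)\,d\ell .
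\end{equation}
We claim that
\begin{align}
W^x(z)&\le17e^sW^0(z)+2^{1-k}f_1,\label{eq:cover}\\
|W^x(z)-W^{x'}(z)|&\le4e^s(f_1+f_1').\label{eq:crude}
\end{align}

The values of $\psi$ differ by a factor of at most two. So the terms with $i\ne1$ in \eqref{eq:W} sum to at most $2W^0(z)$. For the term $i=1$, fix $\ell=\log f_1+\zeta$ and let $U=\{j\ne1:\log f_j\le\ell-s-1\}$. The product is at most $\omega2^{-|U|}$. If $|U|=k-1$, this is at most $2^{1-k}$.

Otherwise, let $j_*$ minimize $f_j$ over $j\notin U\cup\{1\}$, and consider the term of $W^0$ in which $j_*$ speaks. Its Laplace noise is nonpositive with probability $1/2$. In that case every other member outside $U\cup\{1\}$ approves with probability $1-1/k$. Therefore
\[
W^0(z)\ge\frac{f_{j_*}}{k}\,\omega2^{-|U|-2}\ge\frac{e^{\zeta-s-1}}4\cdot\frac{f_1}k\,\omega2^{-|U|}.
\]
Averaging over $\zeta$ with \eqref{eq:laplace} bounds the term $i=1$ by $15e^sW^0(z)+2^{1-k}f_1$. This proves \eqref{eq:cover}.

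For \eqref{eq:crude}, the term $i=1$ changes by at most $(f_1+f_1')/k$. For $i\ne1$, the integrand at $\ell=\log f_i+\zeta$ changes only if $f_1+f_1'>f_ie^{\zeta-s-1}$. By Markov's inequality and \eqref{eq:laplace}, that term changes by at most $4e^s(f_1+f_1')/k$.

By \eqref{eq:W}, $\log W^x(z)$ is a $5L$-Lipschitz function of $\log f_1$. Where $D_r(t)\le\sigma\sqrt{2L}$, \eqref{eq:lip} thus gives $|\log W^x-\log W^{x'}|\le50L^2\sigma\sqrt{2L}$. Combining this with \eqref{eq:cover} for $x$ and for $x'$, we get
\[
|W^x-W^{x'}|\le\min\{1,50L^2\sigma\sqrt{2L}\}\max\{W^x,W^{x'}\}\le K_0W^0+2^{1-k}(f_1+f_1').
\]
Over the remaining $z\neq\bot$, the integral of $|W^x-W^{x'}|$ is at most $12e^{s-2L}$, by \eqref{eq:crude} and Lemma~\ref{lem:tails}(a). So the points $z\ne\bot$ contribute at most $2^{1-k}+12e^{s-2L}\le3e^{-L}$ to the integral in the lemma.

Finally, $W^0(\bot)\ge1/2$ and all three laws have mass one. Hence
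\[
|W^x(\bot)-W^{x'}(\bot)|\le K_0/2+3e^{-L}\le K_0W^0(\bot)+3e^{-L}.\qedhere
\]
\end{proof}

\subsection{Proof of results in the main paper}

In the first two proofs we condition on the server randomness of $\Pi$.

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
Let real client $i$ hold $x$ or $x'$, and fix all other datasets.

(i) Condition on the seating. Client $i$ speaks in at most one call, and the log-likelihood ratio $Z$ of the server's view is that of this one message. If the client is the speaker and declines, then $|Z|\le\Gamma$, because $g\le1/2$. If it proposes $(z,\ell)$, then $|Z|\le25L^2(\Gamma+D_r(t))$ by \eqref{eq:lip}. In that case $t$ is drawn from the client's own data, so $\PP(D_r(t)>\sigma u)\le3e^{-u^2}$.

Suppose instead that the client votes. Both $\log\psi$ and $\log(1-\psi)$ are $k$-Lipschitz, and they are constant below $-s-1$. Hence $|Z|\le25L^2(\Gamma+\chi'D_r(t))$, where $\chi'$ is the indicator of $f(z\mid x)+f(z\mid x')>e^{\ell-s-1}$. If the speaker has data $y$, then
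\[
\chi'\le e^{s+1-\zeta}\,\frac{f(z\mid x)+f(z\mid x')}{f(z\mid y)},
\]
so that $\PP(\chi'D_r(t)>\sigma u)\le12e^{s-u^2}$.

Together with Lemma~\ref{lem:gamma}, these bounds give $\PP(|Z|>50L^2\sigma u)\le2e^{L-u^2}$ under both $x$ and $x'$. Lemma~\ref{lem:tails}(b) completes the proof of (i).

(ii) We generate the seating in two stages. First fill all $kT$ seats uniformly with clients other than $i$. Then let $i$ replace at most one occupant, choosing each seat with probability $1/M$. The result is a uniform seating. It suffices to prove privacy conditionally on the first stage, for the sequence of results of all $T$ calls. Calls that are not made because of an abort count as $\bot$.

Let $Q^x,Q^{x'}$ be the two laws of this sequence, and let $Q^0$ be its law when nobody is replaced. Since $M\ge2kT$, we have $Q^{x'}\ge Q^0/2$. A replacement in seat $e$ of call $j$ changes only the conditional law of the result $z_j$ given the earlier results. With the notation of Lemma~\ref{lem:committee},
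\[
\frac{dQ^x}{dQ^0}-\frac{dQ^{x'}}{dQ^0}=\frac1M\sum_{j=1}^T\Delta_j,\qquad
\Delta_j=\sum_{e=1}^k\frac{W^x_{j,e}(z_j)-W^{x'}_{j,e}(z_j)}{W^0_j(z_j)}.
\]
Under $Q^0$ the $\Delta_j$ are martingale differences. By Lemma~\ref{lem:gamma}, the hypothesis of Lemma~\ref{lem:committee} fails at a given call with probability at most $e^{-L}$. The integral in that lemma is always at most $2$. So $\EE_{Q^0}(|\Delta_j|-K)_+\le8ke^{-L}$ with $K=kK_0$.

Take $\nu=2K\sqrt{2TL}/M$. For every event $E$, the inequality $e^\nu\ge1+\nu$ and Lemma~\ref{lem:azuma} give
\[
Q^x(E)-e^\nu Q^{x'}(E)\le\EE_{Q^0}\Bigl(\frac1M\sum_j\Delta_j-\frac\nu2\Bigr)_+\le\frac{3K\sqrt T+16kT}M\,e^{-L}\le\delta .
\]
The last step uses $K\le Ce^sL^{7/2}\sqrt R\,\mu$, $s\le L/10$ and the choice of $C_0$. Finally, $T\ge12mRLe^{2s}$ yields
\[
\nu=\frac{K_0\sqrt{2L}}{\sqrt T}\cdot\frac{M_0}M\le CL^{5/2}\frac\mu{\sqrt m}\cdot\frac{M_0}M.\qedhere
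\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Only the simulation claim remains. Fix $P$. For a given virtual client, write
\[
Y_r(x)=\sum_{j\le r}\log q_j(t_j\mid x),\qquad\bar Y_r=\log\int e^{Y_r(x)}P^n(dx).
\]
In $\Pi$, the posterior law of this client's dataset just before its $r$th message is $e^{Y_{r-1}(x)-\bar Y_{r-1}}P^n(dx)$.

Define an \emph{ideal process} that produces each message as follows. It draws a new dataset $X_1$ from this posterior, draws $t_r\sim q_r(\cdot\mid X_1)$, and sets $a_r=Y_r(X_1)+\xi$ with $\xi\sim\kappa$. Its messages have exactly the law of those of $\Pi$. Moreover, $X_1$ and the messages through $t_r$ have the same joint law as the client's dataset and these messages have in $\Pi$.

Fix one message. Adjoin to the ideal process independent datasets $X_2,\dots,X_k\sim P^n$ and an independent $\zeta\sim\kappa$. Call $x$ \emph{typical through $r$} if $|Y_j(x)-\bar Y_j|\le s_0$ for all $j\le r$. Call the history $h$ \emph{good} if $|a_j-\bar Y_j|\le s/2$ for all $j<r$. Let $\mathcal E$ be the event that $h$ is good, that $X_1,\dots,X_k$ are typical through $r$, and that $|\zeta|\le s/4$. The choice of $s$ ensures
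\[
s_0\le s^2/(20L)\le s/4.
\]
With the other datasets integrated out, the transcript through $t_j$ is a $\mu$-GDP mechanism of this client's data. Its density relative to the marginal law is $e^{Y_j-\bar Y_j}$. Lemma~\ref{lem:typical} and \eqref{eq:laplace} therefore give $\PP(\mathcal E^c)\le2kRe^{-L}$. Put $\eta(h)=\PP(\mathcal E^c\mid h)$.

Now fix a good history. Let $f^*$ be given by \eqref{eq:f} with $Y_{r-1}$ in place of $\lambda_{r-1}$. If $x$ is typical through $r-1$, no clipping occurs in \eqref{eq:lambda}, so $f(\cdot\mid x)=f^*(\cdot\mid x)$. Consider two measures on $(x_1,\dots,x_k,z,\zeta)$, with densities
\[
f(z\mid x_1)\prod_{j=2}^k\psi\bigl(\log f(z\mid x_j)-\log f(z\mid x_1)-\zeta\bigr)\qquad\text{and}\qquad\omega f^*(z\mid x_1)
\]
with respect to $\kappa(\zeta)\,d\zeta\,dz\prod_jP^n(dx_j)$. The first describes a successful call of \FedVeto, since each committee holds fresh i.i.d.\ data. The second is $\omega b$ times the ideal conditional law, where
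\[
b=\tfrac12e^{\bar Y_{r-1}-a_{r-1}-s}\ge\tfrac12e^{-2s}.
\]

On $\mathcal E$, \eqref{eq:lip} gives $|\log f(z\mid x_j)-\log f(z\mid x_1)|\le10Ls_0/s\le s/2$. So every factor $\psi$ equals $1-1/k$, and the two densities agree. On $\mathcal E^c$, the second measure has mass at most $b\eta(h)$. The first has mass at most $b\eta(h)$ on the part of $\mathcal E^c$ where $x_1$ is typical through $r-1$. It has mass at most $\eta(h)/2$ on the rest, because $g\le1/2$ and a fresh dataset is atypical with probability at most $\eta(h)$. The two measures are therefore within $9e^{2s}\eta(h)\cdot\omega b$ in $L^1$.

If $9e^{2s}\eta(h)\le1/2$, a call succeeds with probability at least $\omega b/2\ge e^{-2s}/12$. Then all $J$ calls fail with probability at most $e^{-L}$, and the first successful result is within $9e^{2s}\eta(h)$ of the ideal law in total variation. A history that is not good has $\eta(h)=1$. So for every $h$, the real and ideal conditional laws of $(t_r,a_r)$ are within $18e^{2s}\eta(h)+e^{-L}$.

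Couple the two processes until they first differ, and sum over the $mR$ messages. The total variation distance is at most $mR(36kRe^{2s}+1)e^{-L}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(i) Let $S_l$ be the sum of coordinate $l$ over the $N$ records, and let $\beta=n\eps/(2N)\le1/2$. The exponential mechanism \cite{mt} returns vertex $l$ with probability proportional to $e^{\beta S_l}$. It is $(2\beta,0)$-DP. Let $\phi_1$ and $\phi_0$ be the values of $\EE e^{\beta S_l}$ for $l\in G$ and $l\notin G$. Then
\[
\phi_1/\phi_0=(1+2\alpha\tanh(\beta/2))^N\ge e^{N\alpha\beta/2}=p^{-2}.
\]
For $l\in G$, Hoeffding's lemma and Jensen's inequality give $\EE e^{2\beta S_l}/\phi_1^2\le e^{N\beta^2/2}\le d^{1/8}$. By Chebyshev's inequality, $\sum_{l\in G}e^{\beta S_l}\ge pd\phi_1/4$ except with probability $8d^{-7/8}/p$. The sum over $l\notin G$ has mean at most $d\phi_0$. So the output lies outside $G$ with probability at most $8d^{-7/8}/p+4p$. This is at most $1/100$, because $p=e^{-n\eps^2/8000}\ge d^{-1/8000}$ and $n\eps^2\ge C$.

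(ii) Let the server draw a coordinate $\hat l$ from the probability vector $\hat\theta$. This changes neither the privacy guarantee nor $B$, and $\mathcal R=\alpha\PP(\hat l\notin G)$. Draw $G$ by including each coordinate independently with probability $p$. By Chebyshev's inequality $P_G\in\mathcal P$ with probability at least $1/2$. It therefore suffices to bound $\PP(\hat l\in G)$ under this prior.

Let $X_{il}\in\{0,1\}^n$ be column $l$ of the data of client $i$, with sum $S_{il}$. Call $l$ \emph{lucky for $i$} if $S_{il}\ge\tau:=n/2+n\eps/64$.

\medskip\noindent\emph{Step 1: a coordinate that is lucky for nobody is hard to find.}
Let $F_0$ be the law of a column outside $G$. Let $F_1$ be the law of a column in $G$, conditioned on not being lucky. By Hoeffding's inequality the conditioning event has probability at least $1/2$. For $S<\tau$,
\[
(1+2\alpha)^S(1-2\alpha)^{n-S}\le e^{4\alpha(S-n/2)}\le p^{-1/2}.
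\]
Hence $dF_1/dF_0\le2p^{-1/2}$.

Fix $G$ and $l\notin G$. For $U\subset[M]$, let $Q_U$ be the law of $\mathcal V$ when the data follow $P_G$, except that the clients in $U$ draw column $l$ from $F_1$. Write $\mathsf H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. The datasets are independent, so the density of $Q_U$ is a product of one factor for each client. For disjoint $U,U'$ it follows that $dQ_\emptyset\,dQ_{U\cup U'}=dQ_U\,dQ_{U'}$, and hence
\[
\mathsf H(Q_\emptyset,Q_{U\cup U'})=\mathsf H(Q_U,Q_{U'})\le\mathsf H(Q_\emptyset,Q_U)+\mathsf H(Q_\emptyset,Q_{U'}).
\]
Iterating gives $\mathsf H^2(Q_\emptyset,Q_{[M]})\le M\sum_i\mathsf H^2(Q_\emptyset,Q_{\{i\}})$.

The function $\mathsf H^2$ is convex and is bounded by the Kullback--Leibler divergence. Therefore
\[
\mathsf H^2(Q_\emptyset,Q_{\{i\}})\le\int\mathsf H^2\bigl(Q_\emptyset,Q_\emptyset(\cdot\mid X_{il}=y)\bigr)F_1(dy)\le2p^{-1/2}I_G(X_{il};\mathcal V),
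\]
where $I_G$ denotes mutual information under $P_G$. The columns are independent under $P_G$, so $\sum_{i,l}I_G(X_{il};\mathcal V)\le B$. Also $Q'(E)\le2Q(E)+2\mathsf H^2(Q,Q')$ for any event $E$. Since $Q_\emptyset$ does not depend on $l$, we obtain
\[
\sum_{l\notin G}Q^{G,l}_{[M]}(\hat l=l)\le2+4MBp^{-1/2},
\]
where the superscripts record $G$ and $l$.

Now $Q^{G,l}_{[M]}$ is the law of $\mathcal V$ under $P_{G\cup\{l\}}$, conditioned on $l$ being lucky for nobody. The prior weight of $G\cup\{l\}$ is $p/(1-p)\le2p$ times that of $G$. Averaging over $G$ gives
\begin{equation}\label{eq:unlucky}
\PP(\hat l\in G,\ \hat l\text{ is lucky for nobody})\le4p+8MB\sqrt p.
\end{equation}

\medskip\noindent\emph{Step 2: a private output is rarely lucky.}
Fix $G$ and a client $i$ with records $x_1,\dots,x_n$. Write $S=S_{i\hat l}$ and $S_{-j}(l)=\sum_{j'\ne j}x_{j'l}$. Let $\varphi(u)=\min\{1,e^{\alpha(u-\tau)}\}$, which is nondecreasing and satisfies $\varphi(u+1)\le e^\alpha\varphi(u)$.

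Let $\hat l'$ be the output when $x_j$ is replaced by an independent copy. Applying $(\alpha,\delta)$-DP conditionally on the data,
\begin{align*}
\EE[x_{j\hat l}\,\varphi(S)]&=\EE[x_{j\hat l}\,\varphi(1+S_{-j}(\hat l))]\le e^\alpha\EE[x_{j\hat l'}\,\varphi(1+S_{-j}(\hat l'))]+\delta\\
&\le e^{2\alpha}(\tfrac12+\alpha)\,\EE\varphi(S)+\delta .
\end{align*}
The last step uses that $x_j$ is independent of $(x_{-j},\hat l')$, and that this pair has the same law as $(x_{-j},\hat l)$. Summing over $j$ gives $\EE[(S-\bar S)\varphi(S)]\le n\delta$, where $\bar S=ne^{2\alpha}(\frac12+\alpha)\le\tau-n\eps/128$.

For $u<\bar S$ we have $(\bar S-u)\varphi(u)\le\alpha^{-1}e^{-\alpha(\tau-\bar S)}$. It follows that
\[
\PP(S\ge\tau)\le\frac{n\delta+\alpha^{-1}e^{-\alpha(\tau-\bar S)}}{\tau-\bar S}\le\frac{128\delta}\eps+e^{-cn\eps^2}.
\]
Take a union bound over the $M$ clients and add \eqref{eq:unlucky}. This proves (ii).
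\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
In (i) we have $L=O(\log m)$, so the claim follows from Theorem~\ref{th:upper}.

For (ii), let $\eps=c_1\mu\sqrt{\log m}\le1$, with $c_1$ a small absolute constant, and take the problem of Theorem~\ref{th:lower} with $d=\lceil e^{n\eps^2}\rceil$. Each client independently runs the $(\eps,0)$-DP estimator of part (i) with probability $5/m$, and otherwise sends $\bot$. The server outputs the first estimate it receives, or a fixed vertex if there is none. The risk on $\mathcal P$ is at most $\alpha(1/100+e^{-5})\le\alpha/50$.

The log-likelihood ratio $Z$ of a client's message is nonzero with probability at most $5/m$, and $|Z|\le\eps$. Hence $\PP(|Z|>c_1\mu u)\le5e^{-u^2}$ for all $u\ge0$. By Lemma~\ref{lem:tails}(b), the message is $\mu$-GDP when $c_1$ is small enough.

A simulation within $1/2$ has risk at most $0.52\alpha$ on $\mathcal P$. Under the stated limits, \eqref{eq:info} gives $B\le m^{3A}\gamma$ with $\gamma=n\mu^2$, while $e^{-cn\eps^2}=m^{-cc_1^2\gamma}$. So $M(1+B)e^{-cn\eps^2}\to0$ uniformly over $\gamma\ge C_A$. Also $M\delta/\eps\to0$. By Theorem~\ref{th:lower}(ii), the simulation is not $(\eps/1000,\delta)$-DP towards a third party when $m$ is large.

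Finally, the tail bound in the proof of Lemma~\ref{lem:tails}(a) shows that a $\mu'$-GDP output is $(\mu'^2/2+\mu'\sqrt{2\log(1/\delta)},\delta)$-DP. For $\mu'=c_A\mu$ with $c_A$ small, this budget is below $\eps/1000$. So the output is not $c_A\mu$-GDP either.
\end{proof}

\end{document}
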